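\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title[Sharp Sobolev and Beckner inequalities]{Sharp Sobolev and Beckner inequalities with radial weights and on Euclidean balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the best constant in $\Lambda(\|f\|_q^2-\|f\|_2^2)/(q-2)\le\E(f)$ in two settings where the curvature-dimension criterion does not give it. The first is the stereographic measure of a homogeneous weight $|x|^\beta w_0(x)$, where $\beta\ge0$, $w_0$ is log-concave, and the effective dimension exceeds two. We prove the inequality up to the critical Sobolev exponent, with an explicit constant that is sharp when $w_0$ is independent of one coordinate. We also obtain the sharp critical inequality on the Caffarelli--Kohn--Nirenberg sphere in the symmetry breaking range, outside an explicit strip of parameters. The second setting is the unit ball of $\R^n$, $n\ge2$. There the best constant is the first nonzero Neumann eigenvalue $\lambda_B$ for $1\le q\le 2\lambda_B/(\lambda_B-2)$, and in particular for $1\le q\le2+4/n$.
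\end{abstract}
\maketitle

\section{Introduction}

Let $\Sigma\subset\R^n$, $n\ge2$, be an open convex cone. Let $w_0:\Sigma\to(0,\infty)$ be smooth, log-concave and homogeneous of degree $\alpha_0\ge0$. We consider the weights
\[
w(x)=|x|^\beta w_0(x),\qquad\beta\ge0,
\]
and write $d=n+\alpha_0-1$. This class contains
\begin{itemize}
\item monomial weights on orthants and Dunkl weights on Weyl chambers;
\item the radial weights $|x|^\beta$ on $\R^n$;
\item products of a radial weight with a monomial or Dunkl weight.
\end{itemize}
As in \cite{LLR}, we call $w_0$ \emph{partial} if $\Sigma$ and $w_0$ are invariant under translations in one coordinate direction.

Lam, Lu and Russanov \cite{LLR} proved Beckner, Poincar\'e and logarithmic Sobolev inequalities for $we^{-|x|^2/2}dx$ when $-\nabla^2\log w\ge K\,\mathbb I$ with $K>-1$. For a homogeneous weight this Hessian has degree $-2$, so the hypothesis forces log-concavity. Radial weights with $\beta>0$ are therefore excluded: their curvature is unbounded below at the origin. Moreover, Gaussian measures admit no $L^2$ gradient inequality with exponent above $2$. We ask for the sharp constants when the weight is not log-concave and the exponent may be as large as the Sobolev exponent. For this we replace the Gaussian factor by the profile of the Sobolev extremal, or by the indicator function of a ball.

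For a probability measure $\nu$ and an energy $\E$, put
\[
\Sq_q(f)=\frac{\|f\|_{L^q(\nu)}^2-\|f\|_{L^2(\nu)}^2}{q-2}\quad(q\ne2),\qquad \Sq_2(f)=\frac12\operatorname{Ent}_\nu(f^2).
\]
Let $\Lambda(q)$ be the largest constant such that
\begin{equation}\label{SB}
\Lambda(q)\,\Sq_q(f)\le\E(f)\qquad\text{for all }f\in H^1.
\end{equation}
Here $H^1$ consists of all weakly differentiable $f\in L^2(\nu)$ of finite energy, with no boundary condition. The cases $q=1$, $1<q<2$, $q=2$ and $q>2$ are the Poincar\'e, Beckner, logarithmic Sobolev and Sobolev inequalities. Testing with $1+t\varphi$, where $\varphi$ is a bounded first eigenfunction and $t\to0$, shows that $\Lambda(q)$ is at most the spectral gap. On the round sphere equality holds up to the critical exponent \cite{BV,Bec93}.

\medskip

Our first goal is the critical inequality for the weight $w$. Let $N=n+\alpha_0+\beta$, and set
\[
d\nu=\frac{w(x)\,dx}{Z_w(1+|x|^2)^N},\qquad \E(f)=\frac14\int_\Sigma(1+|x|^2)^2|\nabla f|^2\,d\nu ,
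\]
where $Z_w$ is the normalizing constant.

\begin{theorem}\label{T1}
Assume that $N>2$, and define $\ell\in(0,1]$ by $\ell(\ell+N-2)=d$. Then
\[
\Lambda(q)\ge\lambda:=\ell(\ell+N-1)\qquad\text{for }1\le q\le 2^*:=\frac{2N}{N-2}.
\]
If $w_0$ is partial, in particular if $w=|x|^\beta$ on $\R^n$, then $\Lambda(q)=\lambda$ in this range.
\end{theorem}

With $u=(1+|x|^2)^{-(N-2)/2}f$, the critical case reads
\[
\int_\Sigma|\nabla u|^2w\,dx\ge\lambda(N-2)Z_w^{2/N}\Big(\int_\Sigma|u|^{2^*}w\,dx\Big)^{2/2^*}+(N-2)(N-\lambda)\int_\Sigma\frac{u^2w\,dx}{(1+|x|^2)^2}.
\]
For $\beta=0$ we have $\lambda=N$, and this is the known sharp Sobolev inequality with a log-concave homogeneous weight \cite{BGL,CRO,CRS}. For $\beta>0$ we have $\lambda<N$. The number $\ell$ also appears in the sharp Gaussian Poincar\'e inequalities with radial weights of \cite{LLLS}.

\medskip

Our second goal is to allow an arbitrary ratio between the radial and angular energies. Let $\Omega=\Sigma\cap\mathbb S^{n-1}$, and let $\sigma$ be the probability measure on $\Omega$ with density proportional to $w_0$. For $\kappa>0$, equip $(0,\pi)\times\Omega$ with
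\begin{equation}\label{susp}
d\nu=c_N\sin^{N-1}r\,dr\,d\sigma,\qquad \E(f)=\int\Big(f_r^2+\frac{\kappa}{\sin^2r}|\nabla_\Omega f|^2\Big)d\nu .
\end{equation}
The substitution $|x|=\tan(r/2)$ identifies the setting of Theorem \ref{T1} with $\kappa=1$.

\begin{theorem}\label{T2}
Let $N\ge d+1$, $N>2$ and $\kappa>0$. Define $\ell>0$ and $\lambda$ by
\[
\ell(\ell+N-2)=\kappa d,\qquad\lambda=\ell(\ell+N-1).
\]
The following hold for \eqref{susp}.
\begin{enumerate}
\item[(i)] If $\ell\ge1$, then $\Lambda(q)=N$ for $1\le q\le2^*$.
\item[(ii)] If $\ell<1$ and $\lambda\le N\kappa$, then $\Lambda(q)\ge\lambda$ for $1\le q\le 2^*$.
\item[(iii)] If $\ell<1$, $\lambda>N\kappa$ and $N\ge3$, then $\Lambda(q)\ge\lambda$ for $1\le q\le 2\lambda/(\lambda-2\kappa)$.
\end{enumerate}
In {\rm(ii)} and {\rm(iii)}, $\Lambda(q)=\lambda$ if $w_0$ is partial.
\end{theorem}

For $\Sigma=\R^n$ and $w_0=1$, the space \eqref{susp} is the Caffarelli--Kohn--Nirenberg (CKN) sphere of Dupaigne, Gentil and Zugmeyer \cite{DGZ}. The CKN inequality \cite{CKN} with weights $|x|^{-2a}$ and $|x|^{-2^*b}$ corresponds to
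\[
N=\frac n{1+a-b},\qquad \kappa=\Big(\frac{N-2}{n-2-2a}\Big)^2 ,
\]
and $\ell=1$ is the Felli--Schneider curve \cite{FS}. In this case part (i) is not new. It is the sharp inequality of Dolbeault, Esteban and Loss \cite{DEL}, in the form given in \cite{DGZ}; see \cite{DZ} for the logarithmic analogue.

Parts (ii) and (iii) concern the symmetry breaking range $\ell<1$. There, comparison with (i) gives only the smaller constant $\kappa dN/(N-1)$, and to our knowledge $\Lambda(q)$ was not known for any $q>2$. The condition in (ii) is equivalent to
\[
N-1-d\ge\frac{1-\ell}{N-1+\ell}.
\]
It therefore holds for every $\ell<1$ once $N-1-d\ge1/(N-1)$. In the remaining strip we do not reach the critical exponent.

\medskip

Our third goal is the unit ball $\mathbb B\subset\R^n$, with $\nu$ the normalized Lebesgue measure and $\E(f)=\int|\nabla f|^2d\nu$. Let $\lambda_B$ be its first nonzero Neumann eigenvalue.

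\begin{theorem}\label{T3}
Let $n\ge2$ and $1\le q\le q_B:=2\lambda_B/(\lambda_B-2)$. Then $\Lambda(q)=\lambda_B$.
\end{theorem}

We will see that $n+1\le\lambda_B\le n+\frac75$, so $q_B>2+4/n$. In the disc $q_B\approx4.88$, and in dimension three $q_B\approx3.71$. We leave open the exponents between $q_B$ and the critical one.

On bounded convex domains, Dolbeault and Kowalczyk \cite{DK} bounded $\Lambda(q)$ from below by the spectral gap times an explicit factor smaller than one. Logarithmic Sobolev constants of radial measures are estimated up to universal factors in \cite{CGW}. Theorem \ref{T3} gives an exact threshold in the problem of Lin, Ni and Takagi \cite{LNT},
\[
-\Delta u+\mu u=u^{q-1}\ \text{ in }\mathbb B,\qquad u>0,\qquad \partial_ru=0\ \text{ on }\partial\mathbb B .
\]
Its least energy solutions minimize $(\E(u)+\mu\|u\|_2^2)/\|u\|_q^2$. Hence, for $2<q\le q_B$ and $\mu>0$, the constant solution has least energy if and only if $(q-2)\mu\le\lambda_B$.

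The proofs have two parts. A maximum principle shows that an extremal function with $\Lambda(q)$ below the gap must carry its mass farther from the origin than $\nu$ does. For functions with this property we prove the sharp inequality directly, using a Gagliardo--Nirenberg inequality on the sections $\{r=\text{const}\}$.

Section 2 contains some reductions. Section 3 proves the Gagliardo--Nirenberg inequality and integrates it in the radial variable. Section 4 treats homogeneous weights, and Section 5 treats the ball.

\section{Preliminary reductions}

\subsection{Rearrangement}
For real $d\ge1$, let $\sigma_d$ be the probability measure on $(0,\pi)$ with density proportional to $\sin^{d-1}\theta$.

If $\alpha_0>0$, then $w_0^{1/\alpha_0}$ is quasiconcave and $1$-homogeneous, hence concave. If $\alpha_0=0$, then $w_0$ is constant. In both cases $(\Omega,\sigma)$ satisfies $CD(d-1,d)$. By the L\'evy--Gromov theorem \cite{Mil,CM}, its isoperimetric profile is at least that of the intervals $(0,\theta)$ for $\sigma_d$. The case $d=1$ is elementary. The coarea formula then gives the P\'olya--Szeg\H{o} inequality
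\[
\int(g^*)'^2\,d\sigma_d\le\int_\Omega|\nabla_\Omega g|^2d\sigma ,
\]
where $g^*$ is the nonincreasing rearrangement of $g$ with respect to $\sigma_d$. The same holds with $((0,\pi),\sigma_d)$ in place of $(\Omega,\sigma)$.

Rearrangement is a contraction in $L^2$. Thus rearranging each $f(r,\cdot)$ does not increase the radial energy either, and it preserves all $L^q$ norms. It therefore suffices to prove the lower bounds of Theorem \ref{T2} on the \emph{model space}, in which $(\Omega,\sigma)$ is replaced by $((0,\pi),\sigma_d)$.

\subsection{Lowering the exponent}

\begin{lemma}\label{Lmono}
If $q_0>2$, then $\Lambda(q)\ge\Lambda(q_0)$ for $1\le q\le q_0$.
\end{lemma}

\begin{proof}
For $q>2$ put $a=\frac2q\big(\frac1q+\frac1{q-2}+\frac{q-2}{q-1}\big)$ and
\[
\varphi(x)=\frac2qx^q\log x+\frac{x^2-1}{q-2}+\frac{2(x^{q-1}-x)}{q-1}-a(x^q-1).
\]
Then $\varphi(1)=\varphi'(1)=\varphi''(1)=0$, $\varphi(0)=\frac{(q-2)(q+1)}{q^2(q-1)}>0$, and
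\[
\varphi'''(x)=2(q-2)x^{q-3}\big[(q-1)\log x+(q-3)(x^{-1}-1)\big].
\]
The bracket is positive for $x>1$, negative just to the left of $1$, and has at most one zero in $(0,1)$. By Rolle's theorem $\varphi$ has at most one zero in $(0,1)$. Since $\varphi$ is positive near both ends of this interval, $\varphi\ge0$ on $[0,\infty)$.

By truncation it suffices to consider bounded $f$ with $\inf f>0$. Set $\Gamma(q)=\sup_{c\ge0}\Sq_q(f+c)$. As $c\to\infty$, $\Sq_q(f+c)\to\operatorname{Var}f$ locally uniformly in $q$. So $\Gamma$ is continuous and $\Gamma\ge\operatorname{Var}f$.

If $\Gamma(q)>\operatorname{Var}f$, the supremum is attained at some $c$, where the derivative in $c$ is nonpositive. For $g=(f+c)/\|f+c\|_q$ this says $\int g^{q-1}d\nu\le\int g\,d\nu$. Keeping $g$ fixed, we get
\[
(q-2)\,\partial_q\Sq_q(g)=\frac2q\int g^q\log g\,d\nu-\Sq_q(g)\ge\int\varphi(g)\,d\nu\ge0 .
\]
Thus the lower right Dini derivative of $\Gamma$ is nonnegative everywhere, and $\Gamma$ is nondecreasing. Since $\E(f+c)=\E(f)$, the claim follows for $2<q\le q_0$, and for $q=2$ in the limit.

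For $q<2$ we use Beckner's argument \cite{Bec89}. Write $\Lambda=\Lambda(q_0)$, which we may assume positive, and let $e^{-2\Lambda t}=q-1$. By Gross's theorem \cite{Gro}, the associated semigroup satisfies $\|P_tf\|_2\le\|f\|_q$. The spectral gap is at least $\Lambda$, so the spectral theorem gives $\|f\|_2^2-\|P_tf\|_2^2\le(2-q)\E(f)/\Lambda$. The case $q=1$ follows in the limit.
\end{proof}

\subsection{Extremal functions}
The next alternative goes back to Rothaus \cite{Rot}. We write $L$ for the generator of $\E$.

\begin{lemma}\label{Lext}
Let $q>2$. Assume that $H^1\subset L^q$ compactly and that the spectral gap is $\lambda>0$. Suppose that $\Lambda:=\Lambda(q)<\lambda$. Then $\Lambda>0$, and there is a nonconstant $f\ge0$ with $\|f\|_q=1$ and $\E(f)=\Lambda\Sq_q(f)$. It is a weak solution of
\[
-Lf=F(f),\qquad F(x)=\frac{\Lambda}{q-2}(x^{q-1}-x),
\]
and
\begin{equation}\label{second}
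\Q(\varphi):=\E(\varphi)-\int F'(f)\varphi^2d\nu\ge0\qquad\text{whenever }\int f^{q-1}\varphi\,d\nu=0 .
\end{equation}
\end{lemma}

\begin{proof}
Take a minimizing sequence $f_j\ge0$ with $\|f_j\|_q=1$. It is bounded in $H^1$, so a subsequence converges in $L^q$ to some $f$. If $f$ is nonconstant, it is a minimizer. The equation and \eqref{second} are then the first and second variations.

Otherwise, after dividing by the mean, $f_j=1+u_j$ with $\int u_j\,d\nu=0$ and $u_j\to0$ in $L^q$. Then
\[
\Sq_q(f_j)=\|u_j\|_2^2+o(\|u_j\|_q^2)\le(\lambda^{-1}+o(1))\E(f_j),
\]
which contradicts $\Lambda<\lambda$.
\end{proof}

The function $F$ is convex, with $F(1)=0$ and $F'(1)=\Lambda$. Hence
\begin{equation}\label{convex}
F_1:=F(f)-\Lambda(f-1)\ge0,\qquad F_2:=F'(f)(f-1)-F(f)\ge0 .
\end{equation}

\section{A Gagliardo--Nirenberg inequality and its radial integration}

Throughout this section $d\ge1$, $m\ge d+1$, $m>2$, and
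\[
k=\frac{m-2}2,\qquad p=2+\frac1k,\qquad q=2+\frac2k=\frac{2m}{m-2},\qquad \eps=\frac{m-1-d}{m}.
\]
The section is either $((0,\pi),\sigma_d)$ or, for integer $d$, the round sphere $\mathbb S^d$. We denote its probability measure by $\sigma$. For $g\ge0$, $g\not\equiv0$, on the section, write
\[
Q=\int g^2d\sigma,\qquad G=\Big(\int g^pd\sigma\Big)^{1/p},\qquad M=\int g^qd\sigma,\qquad\rho=\frac M{G^q}\ge1 .
\]

\subsection{The inequality on the sections}
The exponent $p$ is subcritical in dimension $d$. The sharp interpolation inequality on the sphere, valid for real $d\ge1$ in its ultraspherical form \cite{BV,Bec93,DEKL}, states that
\begin{equation}\label{S1}
\int|\nabla g|^2d\sigma\ge dk\,(G^2-Q).
\end{equation}
We need a companion inequality that controls $M$.

\begin{proposition}\label{PGN}
Let $\Psi(\rho)=\rho+\eps(\rho-1)^2/\rho$. Then
\begin{equation}\label{S2}
\int|\nabla g|^2d\sigma\ge dk(G^2-Q)+k\big[k\Psi(\rho)G^2-(2k+1)G^2+(k+1)Q\big].
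\end{equation}
\end{proposition}

The relation $q=2p-2$ is that of the Euclidean inequalities of Del Pino and Dolbeault \cite{DD}. For $m=d+1$, when $\eps=0$, an inequality of this form appears in \cite{GN}. We mainly need $m>d+1$, and for the ball we also need the term containing $\eps$.

\begin{proof}
By rearrangement we may work on $(0,\pi)$, and by continuity in $m$ we may assume $m>d+1$. Equality holds for $g=1$. So we must show that $g=1$ minimizes
\[
J(g)=\int\big(g'^2+k(d-k-1)g^2\big)d\sigma_d-k^2\Psi\Big(\int g^qd\sigma_d\Big)
\]
among $g\ge0$ with $G=1$.

\emph{Step 1: a minimizer.} Under this constraint, the Gagliardo--Nirenberg inequality in dimension $d$ (see \cite{CKN}) gives $\int g^qd\sigma_d\le C\|g\|_{H^1}^{2d/(2m-2-d)}$. The exponent is less than $2$, and $H^1\subset L^q$ compactly. Hence a minimizer exists, and we may take it nonincreasing. With $s=\Psi'(\rho)=1+\eps(1-\rho^{-2})$ and some $a\in\R$, it solves
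\[
-g''-(d-1)\cot\theta\,g'+k(d-k-1)g+ka\,g^{p-1}=k(k+1)s\,g^{q-1}
\]
with natural boundary conditions. The equation is subcritical, so $g$ is bounded. Integrating it from the endpoints shows that $g'=O(\sin\theta)$ and that $g''$ is bounded. Uniqueness for the resulting linear Volterra equation gives $g>0$ on $[0,\pi]$.

Put $P=g^{-1/k}$ and $\Pi=P'/P\ge0$, and define
\[
Z=P''-P'\cot\theta,\qquad E=P+P'\cot\theta,\qquad W=\frac{P'^2+P^2+s}{2P}.
\]
These functions are bounded, and the equation becomes
\begin{equation}\label{ELP}
Z+dE+a=mW .
\end{equation}

\emph{Step 2: $P$ is affine in $\cos\theta$.} Direct differentiation gives $E'=Z\cot\theta$ and $W'=\Pi(Z+E-W)$. Set
\[
Y_1=(m-d)E-a,\qquad Y_2=Y_1+(m-1)Z .
\]
By \eqref{ELP}, $Y_2=m(Z+E-W)$. Differentiating \eqref{ELP} and the definitions, we find
\[
Z'=\Pi Y_2-dZ\cot\theta,\quad Y_1'=(m-d)Z\cot\theta,\quad Y_2'=(m-1)\Pi Y_2-m(d-1)Z\cot\theta .
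\]
With $U=P^{1-m}\sin^d\theta$, it follows that
\begin{align}
(UZY_1)'&=U\big[\Pi Y_1^2+(m-d)Z^2\cot\theta\big],\label{left}\\
(UZY_2)'&=U\big[\Pi Y_2^2-m(d-1)Z^2\cot\theta\big].\label{right}
\end{align}
Integrate \eqref{left} over $(0,\pi/2)$ and \eqref{right} over $(\pi/2,\pi)$. Both integrands are nonnegative, and $U$ vanishes at $0$ and $\pi$. So at $\theta=\pi/2$,
\[
0\le ZY_1\le ZY_1+(m-1)Z^2=ZY_2\le0 .
\]
Thus the integral of \eqref{left} vanishes, and $Z=0$ on $(0,\pi/2)$. By analyticity, $P=A_0-A_1\cos\theta$ on $(0,\pi)$, with $A_1\ge0$.

\emph{Step 3: $P$ is constant.} Suppose $A_1>0$. We have $E=A_0$ and $W=A_0+(s+A_1^2-A_0^2)/(2P)$, so \eqref{ELP} forces $A_0^2-A_1^2=s$. Hence $P=\sqrt s\,(\cosh t-\sinh t\cos\theta)$ for some $t>0$. Let
\[
\Phi_j(t)=\int(\cosh t-\sinh t\cos\theta)^{-j}d\sigma_d .
\]
An integration by parts gives the equation of hyperbolic spherical functions, $\Phi_j''+d\coth t\,\Phi_j'=j(j-d)\Phi_j$. For $j>d$, the function $y_j=(\log\Phi_j)'/(j(j-d))$ therefore solves
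\[
y_j'+d\coth t\;y_j=1-j(j-d)y_j^2,\qquad y_j(0)=0 .
\]
By comparison $y_m\le y_{m-1}$, and so
\[
\frac{\log\Phi_m}{m(m-d)}\le\frac{\log\Phi_{m-1}}{(m-1)(m-1-d)} .
\]
The constraint $G=1$ says $\Phi_{m-1}=s^{(m-1)/2}$, and $\Phi_m=\rho s^{m/2}$. Substituting gives $s\ge\rho^{2\eps}$. Since $g$ is nonconstant, $\rho>1$, and
\[
s\ge1+\eps\log\rho^2>1+\eps(1-\rho^{-2})=s .
\]
This contradiction proves that $g=1$.
\end{proof}

\subsection{Integration in the radial variable}
Let $v$ be a smooth positive probability density on $(0,R)$, and let $h$ be smooth and positive there. Consider
\[
d\nu=v\,dr\,d\sigma,\qquad\E(f)=\int\big(f_r^2+h^{-2}|\nabla_\sigma f|^2\big)d\nu ,
\]
where $\nabla_\sigma$ is the gradient on the section. Write $H=v'/v$ and $\dv\varphi=\varphi'+H\varphi$.

Fix $\lambda>0$ and put $b=\lambda/m$. Assume that $\zeta,\xi,c$ are smooth functions of $r$ with
\begin{gather}
\dv\zeta+\zeta^2+\lambda=d\,h^{-2},\qquad\zeta^2+b\le h^{-2},\label{H1}\\
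c\ge b,\qquad b(\zeta-\xi)^2\le\eps(c-b)(\zeta^2+b).\label{H2}
\end{gather}
In the applications, $\zeta$ is the logarithmic derivative of the radial factor of a first eigenfunction. Condition \eqref{H2} always holds for $\xi=\zeta$, $c=b$. Put
\[
B(r,y)=1-2\xi(r)y-c(r)y^2 .
\]
From now on $Q,G,M,\rho$ are the functions of $r$ associated with $g=f(r,\cdot)$. If $f\in H^1$ is bounded and positive, they are locally absolutely continuous.

\begin{lemma}\label{Lslice}
Assume \eqref{H1} and \eqref{H2}. Let $f\in H^1$ be bounded and positive, and let $\omega\in C^1(0,R)$ satisfy
\begin{equation}\label{omega}
B(r,\omega)>0,\qquad 1-\dv\omega+2k\xi\omega\ge M\,B(r,\omega)^{-k}.
\end{equation}
Then, for almost every $r$,
\begin{equation}\label{slice}
\int\big(f_r^2+h^{-2}|\nabla_\sigma f|^2\big)d\sigma\ge\frac{\lambda(M-Q)}{q-2}+k\dv\big(\zeta(G^2-Q)+b\omega G^2\big).
\end{equation}
\end{lemma}

\begin{proof}
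Put $a=\zeta+b\omega$ and $\vartheta=\zeta^2+b$. Expanding
\[
\int(f_r-kaG^{2-p}f^{p-1}+k\zeta f)^2d\sigma\ge0
\]
and using $2p-2=q$, we get
\[
\int f_r^2d\sigma\ge ka(G^2)'-k\zeta Q'-k^2\big(a^2\rho G^2-2a\zeta G^2+\zeta^2Q\big).
\]
Adding $h^{-2}-\vartheta$ times \eqref{S1} to $\vartheta$ times \eqref{S2} gives
\[
h^{-2}\!\int|\nabla_\sigma f|^2d\sigma\ge dkh^{-2}(G^2-Q)+k\vartheta\big[k\Psi(\rho)G^2-(2k+1)G^2+(k+1)Q\big].
\]
Add these two inequalities, and add $k\lambda Q/2$ to both sides. By \eqref{H1} and $\lambda=2(k+1)b$, the terms containing $Q$ on the right sum to $-k\dv(\zeta Q)$. The other terms sum to
\[
k\dv(aG^2)+kbG^2\Big[1-\dv\omega+2k\zeta\omega+k\rho(1-2\zeta\omega-b\omega^2)+\frac{k\eps\vartheta}b\frac{(\rho-1)^2}\rho\Big].
\]
The bracket exceeds $1-\dv\omega+2k\xi\omega+k\rho B(r,\omega)$ by
\[
k\Big[(c-b)\rho\omega^2-2(\zeta-\xi)\omega(\rho-1)+\frac{\eps\vartheta}b\frac{(\rho-1)^2}\rho\Big],
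\]
which is nonnegative by \eqref{H2}. By \eqref{omega} and the arithmetic-geometric mean inequality, $G^2$ times the bracket is thus at least
\[
G^2\big(MB^{-k}+k\rho B\big)=M\big(G^2B^{-k}+kG^{-2/k}B\big)\ge(k+1)M .
\]
Since $k(k+1)b=k\lambda/2=\lambda/(q-2)$, this proves \eqref{slice}.
\end{proof}

We build $\omega$ from the distribution of the mass $f^q\,d\nu$, in the spirit of the transport proof of the Sobolev inequality \cite{CNV}. Let $y_+(r)$ be the positive root of $B(r,\cdot)$.

\begin{proposition}\label{Pmain}
Assume \eqref{H1} and \eqref{H2}. Assume also that $v,\zeta,\xi,c$ are smooth up to $R$, that $v(0+)=0<v(R)$, $\zeta(R)=0$, $\xi\ge0$, and that
\begin{equation}\label{H3}
T(r,y):=-\xi'-c+\xi(H-m\xi)+y\Big(c\big(H-(m-1)\xi\big)-\frac{c'}2\Big)\ge0
\end{equation}
for $0\le y\le y_+(r)$. Let $f\in H^1$ be bounded and positive, with $\|f\|_q=1$ and $v\zeta(G^2-Q)\to0$ as $r\to0$. Suppose that
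\begin{equation}\label{outward}
f_r\ge a_0(r)(f-1)\qquad\text{for some continuous }a_0\ge0\text{ on }(0,R).
\end{equation}
Then $\E(f)\ge\lambda\Sq_q(f)$.
\end{proposition}

\begin{proof}
By \eqref{outward} and H\"older's inequality, $M'\ge qa_0(M-M^{1-1/q})$. So once $M$ exceeds $1$, it stays above $1$. Since $\int_0^RMv\,dr=1$ and $M>0$, we obtain
\begin{equation}\label{mass}
0\le\int_0^r(1-M)v<\int_0^rv\qquad(0<r<R).
\end{equation}

For $0\le y\le y_+$ define
\[
I(r,y)=\int_0^yB(r,\tilde y)^kd\tilde y,\qquad A(r,y)=B^k\big[1-(H-2k\xi)y\big]-1+HI+\partial_rI .
\]
Then $A(r,0)=0$, and differentiation gives $\partial_yA=2kyB^{k-1}T$. Hence $A\ge0$. As $y\uparrow y_+$, this says that $I_+(r)=I(r,y_+(r))$ satisfies $(vI_+)'\ge v$. Here differentiation under the integral is allowed because $k>0$ and the root $y_+$ is simple. Consequently $vI_+\ge\int_0^rv$.

By \eqref{mass} there is therefore a unique $\omega(r)\in[0,y_+(r))$ with
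\[
v(r)\,I(r,\omega(r))=\int_0^r(1-M)v .
\]
The function $\omega$ is $C^1$, is bounded by $b^{-1/2}$, and tends to $0$ at $R$. Differentiating its definition gives $B^k\omega'=1-M-HI-\partial_rI$, that is,
\[
B^k\,(1-\dv\omega+2k\xi\omega)=M+A(r,\omega)\ge M .
\]
So Lemma \ref{Lslice} applies. Multiply \eqref{slice} by $v$ and integrate over $(0,R)$. The boundary terms vanish by our assumptions, and the result follows.
\end{proof}

\section{Sobolev inequalities with homogeneous weights: proofs of Theorems \ref{T1} and \ref{T2}}

We work on the model space, with
\[
v\propto\sin^{N-1}r,\qquad h=\kappa^{-1/2}\sin r,\qquad\zeta=\xi=\ell\cot r,\qquad c=b=\lambda/m .
\]
The equation in \eqref{H1} follows from the definitions of $\ell$ and $\lambda$. If $\ell\le1$, then $\kappa d\ge\ell^2(N-1)\ge\ell^2d$. Since $(\zeta^2+b)\sin^2r=\ell^2\cos^2r+b\sin^2r$, the inequality in \eqref{H1} holds whenever $\ell\le1$ and $\lambda\le m\kappa$.

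For $\ell\le1$ the spectral gap is $\lambda$. Indeed, on functions of $r$ alone the gap is $N\ge\lambda$. If $u$ has mean zero on every section, the Poincar\'e inequality for $\sigma_d$ and the equation for $\zeta$ give
\[
\E(u)-\lambda\|u\|_2^2\ge\int(u_r-\zeta u)^2d\nu ,
\]
and both sides vanish for $u=\sin^\ell r\cos\theta$.

\begin{proof}[Proof of Theorem \ref{T2}\,{\rm(i)}]
The energy increases with $\kappa$, so we may assume $\ell=1$. Take $m=N$ and $R=\pi$; then $b=1$. Let $f$ be bounded, with $\inf f>0$ and $\|f\|_q=1$. Define $\Theta(r)$ by $\int_0^{\Theta}v=\int_0^rMv$, and let $\omega=(\cos\Theta-\cos r)/\sin r$. Then
\[
B(r,\omega)=\frac{\sin^2\Theta}{\sin^2r},\qquad1-\dv\omega+2k\xi\omega=\frac{\Theta'\sin\Theta}{\sin r}=MB^{-k}.
\]
We integrate \eqref{slice} against $v$. The boundary terms are $O(\sin^{N-2}r)$, so $\E(f)\ge N\Sq_{2^*}(f)$. Truncation and Lemma \ref{Lmono} give $\Lambda(q)\ge N$. The eigenfunction $\cos r$ gives the reverse inequality.
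\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}\,{\rm(ii)} and {\rm(iii)}]
Let $\ell<1$. We first prove that $\Lambda(q)\ge\lambda$ for $q=2m/(m-2)$ whenever
\begin{equation}\label{adm}
m>N,\qquad m\kappa\ge\lambda,\qquad(m-2)\ell\le N-2 .
\end{equation}

By part (i), applied with a larger $\kappa$, $H^1$ embeds in $L^{2^*}$. Together with the local Rellich theorem, this makes $H^1\subset L^q$ compact. Suppose that $\Lambda=\Lambda(q)<\lambda$, and let $f$ be given by Lemma \ref{Lext}. It is bounded by Moser iteration. It is smooth and positive in the open square by interior elliptic theory.

\emph{Step 1: $f$ is even about $r=\pi/2$.} Let $\mu=\Lambda/(q-2)$. By \eqref{adm},
\[
\mu<\tfrac14\ell(\ell+N-1)(m-2)\le\tfrac14N(N-2).
\]
Put $s=\log\tan(r/2)$ and $u=f\sin^{(N-2)/2}r$. Then
\begin{align*}
\E(f)+\mu\|f\|_2^2&=c_N\iint\Big[u_s^2+\kappa u_\theta^2+\tfrac{(N-2)^2}4u^2-\big(\tfrac{N(N-2)}4-\mu\big)u^2\sech^2s\Big]ds\,d\sigma_d,\\
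\|f\|_q^q&=c_N\iint u^q(\sech s)^{N-q(N-2)/2}\,ds\,d\sigma_d .
\end{align*}
Steiner symmetrization of $u$ in $s$ does not decrease the second quantity. It strictly decreases the first unless $u$ is already symmetric, because $\sech^2s$ is strictly decreasing in $|s|$ \cite[Theorem 3.4]{LL}. Since $f$ minimizes $\E+\mu\|\cdot\|_2^2-\mu\|\cdot\|_q^2$, it is even.

\emph{Step 2: $f$ satisfies \eqref{outward} for $r<\pi/2$.} Choose $\tau>0$ with $\tau(\tau+N-1)=\Lambda$. Note that $f_s=\sin r\,f_r$, and put
\[
z=f_s-\tau(f-1)\cos r,\qquad\mathcal L=-L-F'(f).
\]
In the variable $s$, the equation for $f$ is
\[
f_{ss}+(N-2)\cos r\,f_s+\kappa\big(f_{\theta\theta}+(d-1)\cot\theta\,f_\theta\big)=-\sin^2r\,F(f).
\]
Difference quotients in $s$ show that $f_s$ is in $H^1$ on each set $\{\delta<r<\pi-\delta\}$, and that
\[
\mathcal Lf_s=2\cos r\,F(f)-(N-2)f_s
\]
against test functions vanishing near $r=0$ and $r=\pi$. Since $L\cos r=-N\cos r$, we also have
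\[
\mathcal L\big((f-1)\cos r\big)=\big(N(f-1)-F_2\big)\cos r+2f_s .
\]
Combining these identities and using \eqref{convex}, we obtain
\begin{equation}\label{zeq}
(\mathcal L+N-2+2\tau)z=(2F_1+\tau F_2)\cos r\ge0\qquad(r<\pi/2).
\end{equation}

The function $z$ is odd about $\pi/2$. Let $z_-=\max(-z,0)$ for $r<\pi/2$, and $z_-=0$ otherwise. Let $\chi(r)$ vanish for $r\le\delta$, equal $1$ for $r\ge2\delta$, and be linear in between. Testing \eqref{zeq} with $\chi^2z_-$ gives
\[
\Q(\chi z_-)+(N-2+2\tau)\int\chi^2z_-^2d\nu\le\int\chi'^2z^2d\nu\le C\int_{\{r<2\delta\}}f_r^2d\nu+C\delta^{N-2}.
\]
The odd extension of $\chi z_-$ is orthogonal to $f^{q-1}$, so $\Q(\chi z_-)\ge0$ by \eqref{second}. Letting $\delta\to0$, we get $z_-=0$. This is \eqref{outward} with $a_0=\tau\cot r$.

\emph{Step 3: the contradiction.} We apply Proposition \ref{Pmain} with $R=\pi/2$ and $v$ normalized on $(0,\pi/2)$. Here $v\zeta=O(r^{N-2})$, and
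\[
T(r,y)=(\ell-b)+\ell(N-m\ell)\cot^2r+by\big(N-1-(m-1)\ell\big)\cot r .
\]
All three terms are nonnegative by \eqref{adm}. Since $f$ is even, we conclude that $\E(f)\ge\lambda\Sq_q(f)>\Lambda\Sq_q(f)$, a contradiction.

\emph{Step 4: the choice of $m$.} In case (ii), \eqref{adm} holds for all $m>N$ close to $N$, and we let $m\downarrow N$. In case (iii) we take $m=\lambda/\kappa>N$. Since $d\le N-1$,
\[
m=\frac{d(\ell+N-1)}{\ell+N-2}\le N+\frac{1-\ell}{\ell+N-2}.
\]
Hence $(m-2)\ell\le(N-2)\ell+1-\ell\le N-2$, because $N\ge3$. In both cases Lemma \ref{Lmono} gives the smaller exponents.

Finally, suppose that $w_0$ is independent of $x_i$. Then $\theta=\arccos(x_i/|x|)$ has law $\sigma_d$ under $\sigma$, and $|\nabla_\Omega\theta|=1$. So $\sin^\ell r\cos\theta$ is bounded, has mean zero, and has Rayleigh quotient $\lambda$. This gives $\Lambda(q)\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
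Take $\kappa=1$ in Theorem \ref{T2}. If $\beta=0$, then $\ell=1$ and (i) applies. If $\beta>0$, then $\ell<1$ and $\lambda<N$, so (ii) applies.
\end{proof}

\section{Sobolev inequalities on the ball: proof of Theorem \ref{T3}}

In this section
\[
d=n-1,\quad R=1,\quad v=nr^{n-1},\quad h=r,\quad m=\lambda=\lambda_B .
\]
Thus $b=1$, $q=q_B$ and $\eps=1-n/\lambda$.

\subsection{The first eigenfunction}
For $0\le\tau\le1$ and $0<\Lambda\le\lambda$, let $\psi(r)=r^{1-n/2}J_{\tau+n/2-1}(\sqrt\Lambda\,r)$. Let $j_1<j_2<\cdots$ be the positive zeros of this Bessel function. The number $j_1^2$ is at least the first Dirichlet eigenvalue of $\mathbb B$, which exceeds $\lambda$. The product formula and Bessel's equation give, on $[0,1]$,
\begin{gather}
\chi_{\tau,\Lambda}(r):=\frac{r\psi'}\psi=\tau-\sum_i\frac{2\Lambda r^2}{j_i^2-\Lambda r^2},\label{chi}\\
r\chi_{\tau,\Lambda}'=(\tau-\chi_{\tau,\Lambda})(\tau+n-2+\chi_{\tau,\Lambda})-\Lambda r^2 .\label{ric}
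\end{gather}
The first nonconstant Neumann eigenfunctions are $\psi(r)x_i/r$ with $\tau=1$ and $\Lambda=\lambda$. Hence $\eta:=\chi_{1,\lambda}$ vanishes at $r=1$.

\begin{lemma}\label{Leta}
We have $n+1\le\lambda\le n+\frac75$, and hence $0<\eps\le\frac7{17}$. Moreover,
\[
1-r^2\le\eta\le(1-r^2)(1+\eps r^2).
\]
\end{lemma}

\begin{proof}
Put $t=r^2$. By \eqref{chi}, $\eta=1-\sum_{j\ge1}a_jt^j$ with $a_j\ge0$, and $\sum a_j=1$. So $\eta=(1-t)e(t)$, where $e=\sum a_j(1+t+\dots+t^{j-1})$ is nondecreasing and convex, with $e(0)=1$.

Let $\delta=e(1)-1\ge0$. Evaluating \eqref{ric} and its derivative in $t$ at $t=1$ gives
\[
\lambda-n=1+2\delta,\qquad4e'(1)=\lambda-n-n\delta .
\]
By convexity $\delta\le e'(1)$, so $(n+4)\delta\le\lambda-n$. Hence $\delta\le1/(n+2)$, which gives $\lambda\le n+\frac75$ for $n\ge3$. For $n=2$, $\sqrt\lambda=1.8411\ldots$ is the first zero of $J_1'$, so $\lambda<3.4$. Finally, $\delta\le(\lambda-n)/(n+4)\le\eps$, and $1\le e(t)\le1+\delta t$.
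\end{proof}

\begin{lemma}\label{Lball}
Let $\gamma=n/\lambda=1-\eps$ and $s=1-r^2$. The functions
\[
\zeta=\frac\eta r,\qquad\xi=\frac{\gamma s}r,\qquad c=1+\frac23s
\]
satisfy \eqref{H1}, \eqref{H2} and \eqref{H3}.
\end{lemma}

\begin{proof}
The equation in \eqref{H1} is \eqref{ric}. The inequality in \eqref{H1} is $\eta^2\le s$. It follows from Lemma \ref{Leta}, since $(1-r^2)(1+r^2/2)^2\le1$.

Next, $0\le\eta-\gamma s\le\eps s(1+r^2)$. We also have $s(1+r^2)^2\le\frac{32}{27}$ and $\eta^2+r^2\ge s^2+r^2\ge\frac34$. As $\eps\le\frac7{17}<\frac{27}{64}$,
\[
(\eta-\gamma s)^2\le\tfrac{32}{27}\eps^2s\le\tfrac12\eps s\le\eps(c-1)(\eta^2+r^2).
\]
This is \eqref{H2}.

For \eqref{H3}, we use $H=(n-1)/r$, $m\gamma=n$ and $\gamma\ge\frac{10}{17}$ to get
\[
-\xi'+\xi(H-m\xi)=\gamma(2+ns)\ge\tfrac{20}{17}(1+s).
\]
Since $n-\gamma\ge2\eps$,
\[
r\big(H-(m-1)\xi\big)=-\eps+(n-\gamma)r^2\ge-\eps s^2 .
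\]
Moreover $y_+\le1/(2\xi)=r/(2\gamma s)$, $\eps/\gamma\le\frac7{10}$ and $c'\le0$. Therefore
\[
T(r,y)\ge\tfrac{20}{17}(1+s)-\big(1+\tfrac23s\big)\big(1+\tfrac7{20}s\big).
\]
The right side is concave in $s$. It equals $\frac3{17}$ at $s=0$ and $\frac7{68}$ at $s=1$, so it is positive.
\end{proof}

\subsection{The extremal function}
Below we use the derivatives $\partial_if$ as test functions. This idea is due to Casten and Holland \cite{CH} and Matano \cite{Mat}.

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{Lmono}, it suffices to show that $\Lambda:=\Lambda(q_B)\ge\lambda$. Suppose not. The exponent $q=q_B$ is subcritical because $\lambda>n$, so Lemma \ref{Lext} provides an extremal $f$. By elliptic regularity and Hopf's lemma, $f$ is smooth and positive on $\overline{\mathbb B}$, with $f_r=0$ on $\partial\mathbb B$.

By \eqref{chi}, $\chi_{0,\Lambda}(1)<0<\chi_{1,\Lambda}(1)$. Choose $\tau\in(0,1)$ so that $\chi=\chi_{\tau,\Lambda}$ vanishes at $r=1$. Then $\chi$ is smooth on $\overline{\mathbb B}$, $\chi\ge0$ and $\chi'/r<0$. Differentiating \eqref{ric} gives
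\[
\Delta\chi+2\chi\chi'/r+2\Lambda=0 .
\]
Put $z=rf_r-\chi(f-1)$, which vanishes on $\partial\mathbb B$, and $\mathcal L=-\Delta-F'(f)$. We have
\[
\mathcal L(rf_r)=2F(f),\qquad\mathcal L\big(\chi(f-1)\big)=-\chi F_2-(f-1)\Delta\chi-2\chi'f_r .
\]
Hence, by \eqref{convex},
\begin{equation}\label{zball}
\big(\mathcal L-2\chi'/r\big)z=2F_1+\chi F_2\ge0 .
\end{equation}

We claim that $z\ge0$. Suppose that $z_-=\max(-z,0)\in H^1_0(\mathbb B)$ is not zero. Testing \eqref{zball} with $z_-$ gives $\Q(z_-)<0$. Since $\mathcal L\partial_if=0$, each $\partial_if$ is $\Q$-orthogonal to $z_-$. Choose $a_i\in\R$ so that $\partial_if-a_iz_-$ is orthogonal to $f^{q-1}$ in $L^2$. By \eqref{second},
\[
\Q(\partial_if)+a_i^2\,\Q(z_-)\ge0 .
\]
On the other hand, the Neumann condition gives
\[
\sum_{i=1}^n\Q(\partial_if)=\frac1{2|\mathbb B|}\int_{\partial\mathbb B}\partial_r|\nabla f|^2dS=-\frac1{|\mathbb B|}\int_{\partial\mathbb B}|\nabla f|^2dS .
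\]
It follows that $\nabla f=0$ on $\partial\mathbb B$, and that $a_i=0$ and $\Q(\partial_if)=0$ for every $i$. Thus $\partial_if$ minimizes $\Q$ on the hyperplane in \eqref{second}, so it also satisfies the natural boundary condition $\partial_r\partial_if=0$. It solves $\mathcal L\partial_if=0$ with zero Cauchy data, so it vanishes by unique continuation. Then $f$ is constant, which is false. The claim follows.

Hence \eqref{outward} holds with $a_0=\chi/r$. Moreover $v\zeta$ is bounded, and $G^2-Q\to0$ as $r\to0$ because $f$ is continuous at the origin. Lemma \ref{Lball} and Proposition \ref{Pmain} now give $\E(f)\ge\lambda\Sq_q(f)>\Lambda\Sq_q(f)$. This contradiction completes the proof.
\end{proof}

\end{document}
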